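\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bo}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Exact Tradeoff Between Over-the-Air Aggregation and Information Transfer for Many Low-Power Devices in Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (FL) shares the uplink with ordinary information transfer (IT). The CFLIT design of Lin, Liu and Zhang gives FL the subcarriers on which the IT channels are weakest and sends one model coordinate on each. This leaves open how much data rate accurate aggregation must cost, and whether the two services should be separated at all. We answer both questions in the many-device limit. We assume independent Gaussian updates, independent Rayleigh block fading known within each frame, average power constraints and no output feedback. The number of FL devices grows first and the frame length second. When the total FL signal-to-noise ratio (SNR) grows without bound, we determine the exact tradeoff between aggregation error and IT rate. The converse covers arbitrary nonlinear FL encoders if the power per device tends to zero, and linear FL encoders at any power. It allows any superposition of the two services. Threshold allocation is optimal, provided that each update is spread over more dimensions than it has coordinates. With $\beta$ coordinates per FL dimension, fading multiplies the error by an explicit factor $\kappa(\beta)$, which is about $1.64$ at $\beta=1/2$ and diverges as $\beta\to1$. For FL alone and $\beta<1$, we also find the optimal many-device error at every finite total SNR. The main tool is a sharp, non-asymptotic inequality for signal alignment within an arbitrary subspace.
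\end{abstract}

\section{Introduction}
Over-the-air computation \cite{nazer} lets an access point (AP) receive the sum of many model updates in a single transmission. This makes it attractive for federated learning (FL) in broadband networks \cite{baa}. The spectrum that it occupies, however, is also needed by devices that perform ordinary information transfer (IT).

Lin, Liu and Zhang \cite{cflit} formulated this conflict as \emph{coexisting federated learning and information transfer} (CFLIT). Their design rests on two choices. First, each subcarrier serves only one service, and FL receives it when the best IT gain is below a threshold. Second, each FL subcarrier carries one model coordinate, which the devices align by channel inversion. Neither choice is compared with an information-theoretic converse. The second also causes a difficulty. The convergence bound of \cite{cflit} contains the mean of a weighted maximum of inverse channel gains. Under the Rayleigh model adopted there, this mean is infinite, because $\int_0^\infty e^{-h}h^{-1}dh=\infty$.

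Two lines of work address parts of the problem. The first improves aggregation over fading channels, through truncated inversion \cite{baa}, optimal coordinate-by-coordinate power control \cite{cao}, or the selection of one of several slots \cite{tang}. These works optimize within a fixed transmission format. The second studies coexistence without assuming separation. Frey, Bjelakovi\'c, Gastpar and Zhu \cite{frey} gave inner and outer bounds for simultaneous analog computation and digital communication. Their converse is for a channel without fading, and the bounds do not meet in general. To our knowledge, no exact tradeoff has been published for a fading channel.

In this paper, we find the tradeoff for many devices. The model of Section II has independent Gaussian updates, independent Rayleigh blocks known within a frame, average power limits and no output feedback. The frame length is arbitrary, but it is held fixed as the number of devices grows. Our contributions are as follows.
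\begin{itemize}
\item \emph{A sharp alignment inequality:} Suppose that a device must deliver $d$ coordinates through a fixed linear combiner while its received signal stays in an $m$-dimensional subspace. We show that the normalized product of energy and noise is at least an explicit number $\kappa(d/m)$, whatever the orientation of the subspace (Theorem \ref{thm:align}).
\item \emph{The exact coexistence region:} As the total FL signal-to-noise ratio (SNR) tends to infinity, we determine all achievable pairs of aggregation error and IT rate (Theorem \ref{thm:main}). The result holds for arbitrary FL encoders when the power per device vanishes, and for linear FL encoders at any power. In this regime, no form of superposition improves on the threshold rule of \cite{cflit} combined with spreading.
\item \emph{The exact error at finite SNR:} When FL has the channel to itself, with more dimensions than coordinates, we find the optimal many-device error over all encoders at every fixed total SNR (Theorem \ref{thm:finite}).
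\end{itemize}

The optimal schemes use known components: zero-forcing toward a common combiner \cite{mimo}, the threshold rule \cite{cflit}, and multiuser water-filling \cite{knopp}. The large-system performance of Haar precoding on a point-to-point fading link is also known \cite{debbah}. The new part is the converse. It starts from leave-one-out identities that are standard in multiuser detection \cite{tse}. Its closest relative is the frame design problem of analog coding, for which Haar-like spectra were conjectured to be optimal under erasures \cite{hz,hgmz}. Our problem has Rayleigh gains and, because of IT, an additional subspace constraint.

Section II describes the model. Section III presents the alignment inequality, and Section IV derives the two optimality theorems. Section V evaluates the formulas and applies them to FL convergence. Section VI concludes.

\emph{Notations}: Bold letters denote vectors and matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. Rates are in nats per real dimension.

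\section{System Model and Problem Formulation}
\subsection{CFLIT System Model}
A single-antenna AP serves $K$ FL devices and $N$ IT devices. The transmitters compensate their channel phases, so we use a real model in which each complex resource block supplies two dimensions. A \emph{frame} has $n=JB$ dimensions, grouped into $J$ coherence blocks of a fixed size $B$. The AP receives
\begin{equation}
\bo y=\sum_{k=1}^K\bo H_k^{1/2}\bo x_k+\sum_{i=1}^N\bo G_i^{1/2}\bo x_i'+\bo z,\qquad \bo z\sim\mathcal N(\bo 0,\bo I_n).
\end{equation}
The power gain matrices $\bo H_k$ and $\bo G_i$ are diagonal and constant on each block. Their block values are unit-mean exponential variables, independent across blocks, devices and frames. We write $\bo H$ for a generic copy of $\bo H_k$. All nodes know the state $\omega$ of a frame, which consists of its gains and any shared randomness. The channel output is not fed back.

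\subsection{Over-the-Air FL Model}
In each frame, device $k$ has a fresh, independent update $\bo s_k\sim\mathcal N(\bo 0,\bo I_d)$. It sends $\bo x_k=f_k(\bo s_k,\omega)$, where $f_k$ is any measurable map. The encoder is \emph{linear} if $f_k$ is linear in $\bo s_k$ for each $\omega$. The energy constraint is
\begin{equation}\label{eq:energy}
\frac1K\sum_{k=1}^K\E\|\bo x_k\|^2\le dP_1,
\end{equation}
and $\rho\triangleq KP_1$ is the \emph{total FL SNR}. The AP forms an arbitrary estimate $\hat{\bo s}$ of the sum, with normalized mean-square error (MSE)
\[
\Delta_K=\frac1{Kd}\,\E\Big\|\hat{\bo s}-\sum_{k=1}^K\bo s_k\Big\|^2,
\]
averaged over frames. Without fading or IT, uncoded transmission gives $\Delta_K=1/(1+\rho)$. For large $\rho$, the product $\rho\Delta_K$ is therefore the penalty relative to that ideal.

\subsection{IT Model}
The IT devices have independent messages and may code over arbitrarily many frames. Their total average power is at most $P_2$ per dimension. We write $R_K$ for a sum rate that they achieve with vanishing error probability. Any device may transmit on any dimension.

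Let $\bar{\bo G}$ be the entrywise maximum of $\bo G_1,\dots,\bo G_N$, and let $\bar g$ be one of its diagonal entries. The $\alpha$-quantile of $\bar g$ is $\bar g_\alpha=-\ln(1-\alpha^{1/N})$. If IT gives up its weakest fraction $\alpha$ of the blocks, water-filling \cite{knopp} yields
\begin{align}
C(\alpha)&=\max_{p\ge0,\ \E p(\bar g)\le P_2}\tfrac12\E\big[\ln(1+p(\bar g)\bar g)\,1_{\{\bar g\ge\bar g_\alpha\}}\big]\nonumber\\
&=\inf_{\mu>0}\Big\{\mu P_2+\E\big[\Phi_\mu(\bar g)1_{\{\bar g\ge\bar g_\alpha\}}\big]\Big\},\label{eq:C}
\end{align}
where $\Phi_\mu(x)=\max_{p\ge0}\{\frac12\ln(1+px)-\mu p\}$. The function $C$ is continuous and nonincreasing on $(0,1]$, and $C(1)=0$.

\subsection{Problem Formulation}
Fix a \emph{load} $\delta\in(0,1)$, in coordinates per dimension, and a sequence $P_1=P_1(K)$ with $\rho\to\infty$.

\emph{\textbf{Definition 1} (achievable pair).} A pair $(\xi,R)\in[0,\infty)^2$ is achievable if, for every $\epsilon>0$, there are $n,d$ with $d/n\ge\delta-\epsilon$ and a sequence of schemes with these $n,d$ such that
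\[
\limsup_{K\to\infty}\rho\Delta_K\le\xi+\epsilon,\qquad \liminf_{K\to\infty}R_K\ge R-\epsilon .
\]

We seek the set of achievable pairs. Unlike \cite{cflit}, we constrain average power rather than the power on each subcarrier, and we impose no transmission format.

\section{The Cost of Alignment in Rayleigh Fading}
\subsection{Preliminaries}
For a positive random gain $h$ and $q\ge0$, define
\[
\eta(q)=\E\frac1{1+qh},\qquad \varphi(q)=1-\eta(q),\qquad \psi(q)=q\eta(q).
\]
Unless stated otherwise, $h$ is exponential. Then $\eta(q)=q^{-1}e^{1/q}E_1(1/q)$, where $E_1$ is the exponential integral.

\emph{\textbf{Definition 2} (fading penalty).} For $\beta\in(0,1)$, let $q$ be the unique solution of $\varphi(q)=\beta$, and set
\begin{equation}\label{eq:kappa}
\kappa(\beta)=\frac{\psi(q)}{\varphi(q)}=\frac{q(1-\beta)}{\beta}.
\end{equation}
We also set $\kappa(0)=1$ and $\kappa(1)=\infty$.

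The first lemma contains everything that the converse needs to know about the Rayleigh law.

\begin{lemma}\label{lem:scalar}
The function $\kappa$ is a smooth increasing bijection from $(0,1)$ to $(1,\infty)$, and $t\mapsto t/\kappa(t)$ is concave on $[0,1)$. For every $\beta\in(0,1)$, there are $a\in(0,1/\kappa(\beta))$ and $b>0$ such that
\begin{align}
\eta(q)&\ge\tilde\eta(q)\triangleq\frac1{1+aq+b\sqrt q}\quad\text{for all }q\ge0,\label{eq:minor}\\
\kappa(\beta)^{-1/2}-a\kappa(\beta)^{1/2}&=b\sqrt{1/\beta-1}.\label{eq:touch}
\end{align}
Moreover, $\tilde\eta(q)=\E[1/(1+q\tilde h)]$ for a positive random variable $\tilde h$ with $\E[1/\tilde h]=1/a$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:scalar}.\end{IEEEproof}

The second lemma applies to any gain distribution.

\begin{lemma}\label{lem:loo}
Let the block values of $\bo H$ be i.i.d. copies of any positive $h$. For $\bo M\in\R^{r\times n}$ and $\lambda>0$, put $\bo X=(\lambda\bo I+\bo{MHM}^T)^{-1}$ and $\bo\Gamma=\E\bo X$.
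\begin{enumerate}
\item If another gain law has $\tilde\eta\le\eta$, then its matrix $\tilde{\bo\Gamma}$ satisfies $\tilde{\bo\Gamma}\preceq\bo\Gamma$.
\item Suppose that $\varphi(q)/\sqrt q$ is bounded. There are random variables $q_1,\dots,q_n\ge0$ such that, for every $c\ge0$ and $\bo F=\E[\bo{XM}(\bo H-c\bo I)]$,
\begin{equation}\label{eq:loo}
\sum_{i=1}^n\E\varphi(q_i)=r-\lambda\tr\bo\Gamma,\qquad
\|\bo\Gamma^{-1/2}\bo F\|_F^2\le\sum_{i=1}^n\E\frac{(\varphi(q_i)-c\psi(q_i))^2}{\psi(q_i)}.
\end{equation}
Terms with $q_i=0$ are read as zero.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:loo}.\end{IEEEproof}

\subsection{The Alignment Inequality}
A device spends energy $\bo u^T\bo H^{-1}\bo u$ to produce the received signal $\bo u$. A combiner $\bo A$ passes noise of total variance $\|\bo A\|_F^2$. If $\bo u$ stays in a subspace $\mathcal V$, then $\mathcal V^\perp$ remains free for IT. The following theorem relates these three resources.

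\begin{theorem}\label{thm:align}
Fix $\bo A\in\R^{d\times n}$ and a subspace $\mathcal V\subseteq\R^n$ of dimension $m$. Let $\bo s$ be independent of the Rayleigh gain matrix $\bo H$, with $\E\bo{ss}^T=\bo I_d$. Let $\bo u$ be any random vector with $\bo u\in\mathcal V$ and $\bo{Au}=\bo s$ almost surely. Put
\[
x=\frac1d\|\bo A\|_F\big(\E\,\bo u^T\bo H^{-1}\bo u\big)^{1/2}.
\]
For every pair $(a,b)$ of Lemma \ref{lem:scalar},
\begin{equation}\label{eq:align}
\frac1x-ax\le b\sqrt{\frac md-1}.
\end{equation}
In particular, $x^2\ge\kappa(d/m)$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:align}.\end{IEEEproof}

The bound depends neither on $n$ nor on the orientation of $\mathcal V$. The reason is that, for the comparison gain $\tilde h$ and $c=a$, the last summand in \eqref{eq:loo} is a multiple of $\tilde\eta(q_i)$. The sum then counts only the $m-d$ redundant dimensions.

\subsection{A Scheme That Meets the Bound}
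Give FL $m$ dimensions made of whole blocks, and restrict $\bo H_k$ and $\bo y$ to them. Let $\bo U\in\R^{d\times m}$ be a shared Haar-distributed matrix with orthonormal rows, and put $\kappa_m=d^{-1}\E\tr(\bo{UHU}^T)^{-1}$. The devices and the AP use
\begin{equation}\label{eq:scheme}
\bo x_k=\sqrt{P_1/\kappa_m}\;\bo H_k^{1/2}\bo U^T(\bo{UH}_k\bo U^T)^{-1}\bo s_k,\qquad
\hat{\bo s}=\sqrt{\kappa_m/P_1}\;\bo{Uy}.
\end{equation}
Each device has mean energy $dP_1$ and needs only its own gains. The estimate equals $\sum_k\bo s_k$ plus white Gaussian noise of variance $\kappa_m/P_1$. Hence $\rho\Delta_K=\kappa_m$ for every $K$.

\begin{lemma}\label{lem:haar}
Let $m\to\infty$ with $d/m\to\beta\in(0,1)$, and fix $z\ge0$. Then
\[
\frac1d\E\tr(z\bo I+\bo{UHU}^T)^{-1}\to\frac{q(1-\beta)}\beta,\qquad\text{where }\E\frac1{1+q(h+z)}=1-\beta .
\]
In particular, $\kappa_m\to\kappa(\beta)$.
\end{lemma}
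\begin{IEEEproof}See Appendix \ref{app:haar}.\end{IEEEproof}

\section{Optimal Coexistence of FL and IT}
\subsection{Reduction of General Schemes}
A general scheme need not have a linear combiner or a protected subspace, and it may adapt to every device's channel. We show that both objects emerge as $K\to\infty$.

Fix $\mu>0$, condition on $\omega$, and write $\bo v=\sum_k\bo H_k^{1/2}\bo x_k$. Let $e_K(\omega)=(KdP_1)^{-1}\sum_k\E[\|\bo x_k\|^2\mid\omega]$. Let $\Delta_K(\omega)$ be the normalized minimum MSE of $\sum_k\bo s_k$ given $\bo v+\bo z$. Finally, let
\[
\mathcal L_K(\omega)=\sup_{\bo r}\big\{I(\bo r;\bo r+\bo v+\bo z)-\mu\tr(\bar{\bo G}^{-1}\Cov\bo r)\big\},
\]
where $\bo r$ is square integrable and independent of $(\bo v,\bo z)$. Water-filling gives $0\le\mathcal L_K(\omega)\le\tr\Phi_\mu(\bar{\bo G})$.

\begin{lemma}\label{lem:reduce}
Fix $n$, $d$, $\bar{\bo G}$, and FL gains whose empirical law converges weakly to the law of $\bo H$. Suppose that $\rho\to\rho_\infty\in(0,\infty]$, and that either $P_1\to0$ or the encoders are linear. Suppose also that $e_K(\omega)\to e_0<\infty$ and $\rho\Delta_K(\omega)\to\xi_0<\infty$ along a subsequence.

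Then there are a matrix $\bo A$ and a random triple $(\bo H,\bo s,\bo u)$, with $\bo s\sim\mathcal N(\bo 0,\bo I_d)$ independent of $\bo H$, such that
\begin{equation}\label{eq:reduce}
\E\,\bo u^T\bo H^{-1}\bo u\le de_0,\qquad \|\bo A\|_F^2+\rho_\infty\E\|\bo s-\bo{Au}\|^2\le d\xi_0 ,
\end{equation}
where $\infty\cdot0=0$. If $\rho_\infty=\infty$, let $m$ be the dimension of the smallest subspace $\mathcal V$ that contains $\bo u$ almost surely. Along a further subsequence, $\limsup\mathcal L_K(\omega)$ is then at most the sum of $\Phi_\mu$ over the $n-m$ largest diagonal entries of $\bar{\bo G}$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:reduce}.\end{IEEEproof}

\subsection{The Coexistence Region}
\begin{theorem}\label{thm:main}
In the model of Section II, let $KP_1\to\infty$. Suppose that either $P_1\to0$ and the FL encoders are arbitrary, or $P_1$ is arbitrary and the FL encoders are linear. Then $(\xi,R)$ is achievable at load $\delta\in(0,1)$ if and only if
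\begin{equation}\label{eq:region}
\xi\ge\kappa(\delta/\alpha)\quad\text{and}\quad R\le C(\alpha)\qquad\text{for some }\alpha\in(\delta,1].
\end{equation}
Every such pair is achieved by threshold allocation at $\bar g_\alpha$, water-filling for IT, and the scheme \eqref{eq:scheme} for FL.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

Thus the largest IT rate compatible with a penalty $\xi\ge\kappa(\delta)$ is $C(\delta/\kappa^{-1}(\xi))$. The allocation of \cite{cflit} ignores the FL channels and forbids superposition. Theorem \ref{thm:main} shows that neither restriction causes a loss in this regime. On the other hand, every finite penalty requires $\alpha>\delta$, so one dimension per coordinate does not suffice.

\subsection{Finite Total SNR}
At finite $\rho$, exact alignment is no longer optimal. The same function $\kappa$ still determines the error.

\begin{theorem}\label{thm:finite}
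Suppose that there are no IT devices. Fix $\rho=KP_1\in(0,\infty)$ and $\beta\in(0,1)$, and let $\Delta^*$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:fixed}
\Delta^*=\bigg(1+\frac{\rho}{\kappa\big(\beta(1-\Delta^*)\big)}\bigg)^{-1}.
\end{equation}
For any fixed $n,d$ with $d/n=\beta$, every sequence of schemes, linear or not, satisfies $\liminf_{K\to\infty}\Delta_K\ge\Delta^*$. Conversely, there are linear schemes whose normalized MSE does not depend on $K$ and tends to $\Delta^*$ as $n\to\infty$ with $d/n\to\beta$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:finite}.\end{IEEEproof}

\section{Numerical Values and Application to Learning}
\subsection{Size of the Fading Penalty}
Table \ref{tab:kappa} evaluates \eqref{eq:kappa}. The expansion of $E_1$ at zero gives $\kappa(\beta)\sim\ln\frac1{1-\beta}$ as $\beta\to1$. A small amount of redundancy therefore has a large effect. About one percent of extra bandwidth reduces an infinite penalty to $7.7$ dB.

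\begin{table}[h]
\centering
\caption{The optimal fading penalty.}\label{tab:kappa}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\beta$ & $0.25$ & $0.5$ & $0.9$ & $0.99$ & $1$\\\hline
$\kappa(\beta)$ & $1.27$ & $1.64$ & $3.26$ & $5.86$ & $\infty$\\\hline
dB & $1.0$ & $2.1$ & $5.1$ & $7.7$ & $\infty$\\\hline
\end{tabular}
\end{table}

\subsection{A Finite Convergence Bound}
In round $t$ of the algorithm of \cite{cflit}, device $k$ has a weight $\pi_k$ and an update $\bo d_k$ with $\E\|\bo d_k\|^2\le\lambda_t^2\tau^2G^2$. Here $\lambda_t$ is the learning rate, $\tau$ the number of local steps and $G$ the gradient bound. The proof of \cite[Theorem III.1]{cflit} uses only two properties of the aggregation error. Its conditional mean is zero, and its second moment is at most $c_0\lambda_t^2\tau^2G^2$. In that paper, $c_0$ is proportional to the infinite mean noted in Section I.

Now apply \eqref{eq:scheme}, with a fresh $\bo U$ in each round, to $\bo s_k=\sqrt d\,\pi_k\bo d_k/(\pi_{\max}\lambda_t\tau G)$. Rotational invariance gives $\E(\bo{UHU}^T)^{-1}=\kappa_m\bo I$. Hence \eqref{eq:energy} holds even for dependent, non-Gaussian updates. Both properties then hold with $c_0=\kappa_m\pi_{\max}^2/P_1$. Under our average energy constraint, the convergence bound of \cite{cflit} is therefore valid with this finite constant.

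\begin{remark}
The design of \cite{cflit} spends one complex resource block on each real coordinate. Using both quadratures of the same blocks gives $\beta=1/2$. With many independently fading blocks and equal weights, $c_0$ thus approaches $\kappa(1/2)/(K^2P_1)$ without additional resource blocks.
\end{remark}

\section{Conclusions}
We determined the tradeoff between aggregation error and IT rate in Rayleigh block fading, for many devices at high total FL SNR. The result covers arbitrary encoders at vanishing power per device and linear encoders at any power. Threshold allocation is optimal, and the cost of fading is exactly $\kappa(\beta)$.

Several cases lie outside these results. Our converse does not treat nonlinear codes at fixed power per device, where lattice codes \cite{nazer} become relevant. It also does not treat output feedback or frames that grow with $K$. Approaching the boundary with \eqref{eq:scheme} requires each device to know its gains on many independent blocks at once. Finally, Theorem \ref{thm:finite} concerns FL alone, and the best way to superpose the two services at finite total SNR remains to be found.

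\appendices
\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
Let $\chi(x)=\varphi(q)/\psi(q)$ at $q=x^{-2}$, and let $f(z)=\E[1/(z+h)]$. Then $\chi(x)=1/f(x^2)-x^2$. Since $-f'=\E(z+h)^{-2}>f^2$, we have $\chi'>0$. Also $\chi(0+)=0$ because $f(0+)=\infty$, and $\chi(\infty)=\E h=1$. This proves the first claim about $\kappa$.

We next show that $\chi''<0$. Integration by parts gives $f'(z)=f(z)-1/z$. Therefore
\begin{align}
x\chi'&=2\chi^2-2x^2(1-\chi),\label{eq:ode}\\
x\chi''&=(2x^2+4\chi-1)\chi'-4x(1-\chi).\label{eq:ode2}
\end{align}
At a zero of $\chi''$, differentiate \eqref{eq:ode2} and use it again to eliminate $1-\chi$. This yields
\[
x^2\chi'''=\chi'\cdot(6x^2+4x\chi'+1-4\chi).
\]
The last factor is positive if $\chi\le1/4$. By \eqref{eq:ode}, it also equals $(8\chi-2)x^2+8\chi^2-4\chi+1$, which is positive if $\chi>1/4$. Thus $\chi'''>0$ at every zero of $\chi''$. If $\chi''(x_0)\ge0$, it follows that $\chi''>0$ on $(x_0,\infty)$. Together with $\chi'>0$, this makes $\chi$ unbounded, a contradiction.

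Let $a+bx$ be the tangent to $\chi$ at the point where $\varphi(q)=\beta$. Then $b>0$. Strict concavity and $\chi(0+)=0$ give $0<a<1/\kappa(\beta)$. Since $\eta(q)=1/(1+q\chi(q^{-1/2}))$, the tangent inequality is \eqref{eq:minor}. Equality at the point of contact, where $q=\beta\kappa(\beta)/(1-\beta)$, is \eqref{eq:touch}.

For $T=t/\kappa(t)$, the tangent inequality reads $T\le at+b\sqrt{(1-t)T}$, with equality at $t=\beta$. The pairs $(t,T)\in(0,1)\times[0,\infty)$ that satisfy this inequality form a convex set, which is the region below the graph of a concave function. Hence $t/\kappa(t)$ is an infimum of concave functions. Concavity extends to $t=0$ by continuity.

Finally, $\tilde\eta$ is analytic and bounded on $\mathbb C\setminus(-\infty,0]$ and vanishes at infinity. Cauchy's formula around the cut gives
\[
\tilde\eta(q)=\int_0^\infty\frac t{t+q}\,p(t)\,dt,\qquad p(t)=\frac b{\pi\sqrt t\,\big((1-at)^2+b^2t\big)}.
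\]
Letting $q\downarrow0$ shows that $p$ is a probability density. Let $1/\tilde h$ have this density. Monotone convergence gives $\E[1/\tilde h]=\lim_{q\to\infty}q\tilde\eta(q)=1/a$.

\section{Proof of Lemma \ref{lem:loo}}\label{app:loo}
Fix a block $j$. Let $h_j$ be its gain, $\bo M_j$ the corresponding columns of $\bo M$, and $\bo X_j$ the value of $\bo X$ at $h_j=0$. Diagonalize $\bo M_j^T\bo X_j\bo M_j=\sum_iq_i\bo e_i\bo e_i^T$. Over all blocks, this defines $n$ numbers $q_i$.

For $q_i>0$ in block $j$, put $\bo p_i=\bo X_j\bo M_j\bo e_i/\sqrt{q_i}$. The vectors $\bo X_j^{-1/2}\bo p_i$ are orthonormal eigenvectors of $\bo X_j^{1/2}\bo M_j\bo M_j^T\bo X_j^{1/2}$, with eigenvalues $q_i$. Summing over these indices, we obtain
\begin{equation}\label{eq:rank}
\bo X=\bo X_j^\circ+\sum_i\frac{\bo p_i\bo p_i^T}{1+q_ih_j},\qquad
\bo{XM}_j=\sum_i\frac{\sqrt{q_i}\,\bo p_i\bo e_i^T}{1+q_ih_j},
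\end{equation}
where $\bo X_j^\circ=\bo X_j-\sum_i\bo p_i\bo p_i^T\succeq\bo 0$. None of $\bo X_j^\circ,q_i,\bo p_i,\bo e_i$ depends on $h_j$.

The average of $\bo X$ over $h_j$ is $\bo X_j^\circ+\sum_i\eta(q_i)\bo p_i\bo p_i^T$, which is monotone in $\eta$. Replacing the gain laws one block at a time proves part 1. The same formula gives $\bo\Gamma\succeq\E\sum_i\eta(q_i)\bo p_i\bo p_i^T$.

By \eqref{eq:rank}, $\E[h_j\tr(\bo M_j^T\bo{XM}_j)]=\E\sum_i\varphi(q_i)$. Summing over blocks and using $\bo{XMHM}^T=\bo I-\lambda\bo X$ proves the identity in \eqref{eq:loo}.

Block $j$ of $\bo F$ is
\[
\bo F_j=\E\sum_i\frac{\varphi(q_i)-c\psi(q_i)}{\sqrt{q_i}}\,\bo p_i\bo e_i^T .
\]
The expectations exist because $q_i$, $\|\bo p_i\|$ and $\varphi(q_i)/\sqrt{q_i}$ are bounded. For deterministic vectors $\bo a,\bo b$, the Cauchy--Schwarz inequality gives
\[
(\bo a^T\bo F_j\bo b)^2\le(\bo a^T\bo\Gamma\bo a)\;\E\sum_i\frac{(\varphi(q_i)-c\psi(q_i))^2}{\psi(q_i)}(\bo e_i^T\bo b)^2 .
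\]
Take $\bo a=\bo\Gamma^{-1}\bo F_j\bo b$. Then $\|\bo\Gamma^{-1/2}\bo F_j\bo b\|^2$ is at most the last expectation. Summing over an orthonormal basis of vectors $\bo b$, and then over $j$, completes the proof.

\section{Proof of Theorem \ref{thm:align}}\label{app:align}
Projecting the rows of $\bo A$ onto $\mathcal V$ preserves $\bo{Au}$ and does not increase $\|\bo A\|_F$. We may therefore write $\bo A=\bo{TU}$, where $\bo U$ has $d$ orthonormal rows in $\mathcal V$. The matrix $\bo T$ is invertible because $\E\bo{ss}^T=\bo I$. Append an orthonormal basis of $\mathcal V^\perp$ to the rows of $\bo U$. The resulting matrix $\bo M$ has $r=d+n-m$ orthonormal rows, and $\bo{Mu}=(\bo T^{-1}\bo s,\bo 0)$.

\emph{Step 1: Comparison.} For $\lambda>0$, weighted least squares gives
\[
\bo u^T\bo H^{-1}\bo u\ge(\bo{Mu})^T(\lambda\bo I+\bo{MHM}^T)^{-1}\bo{Mu}.
\]
Let $\tilde{\bo H}$ have i.i.d. block values distributed as $\tilde h$, and set $\bo\Gamma_\lambda=\E(\lambda\bo I+\bo M\tilde{\bo H}\bo M^T)^{-1}$. Since $(\bo M\tilde{\bo H}\bo M^T)^{-1}\preceq\bo M\tilde{\bo H}^{-1}\bo M^T$, we have $\bo\Gamma_\lambda\preceq\bo I/a$. Thus $\bo\Gamma_\lambda$ increases to a finite positive definite limit $\bo\Gamma_0$ as $\lambda\downarrow0$. Let $\bo Q$ be its leading $d\times d$ block. Independence of $\bo s$ and $\bo H$, with Lemma \ref{lem:loo}(1), yields $\E\,\bo u^T\bo H^{-1}\bo u\ge\|\bo Q^{1/2}\bo T^{-1}\|_F^2$.

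Let $\gamma_1\le\dots\le\gamma_r$ be the eigenvalues of $\bo\Gamma_0$. By Cauchy--Schwarz and eigenvalue interlacing,
\begin{equation}\label{eq:xlow}
dx\ge\|\bo T\|_F\|\bo Q^{1/2}\bo T^{-1}\|_F\ge\tr\bo Q^{1/2}\ge\sum_{i=1}^d\sqrt{\gamma_i}.
\end{equation}

\emph{Step 2: The spectrum of $\bo\Gamma_0$.} For the gain $\tilde h$, the ratio $\tilde\varphi(q)/\sqrt q$ is bounded, and $\tilde\varphi-a\tilde\psi=b\sqrt q\,\tilde\eta$. Hence
\[
(\tilde\varphi-a\tilde\psi)^2/\tilde\psi=b^2(1-\tilde\varphi).
\]
Lemma \ref{lem:loo}(2) with $c=a$ now gives $\|\bo\Gamma_\lambda^{-1/2}\bo F\|_F^2\le b^2(n-r+\lambda\tr\bo\Gamma_\lambda)$. Moreover, $\bo{FM}^T=\bo I-(\lambda+a)\bo\Gamma_\lambda$, and right multiplication by $\bo M^T$ does not increase the Frobenius norm. Letting $\lambda\downarrow0$ and using $n-r=m-d$, we find
\begin{equation}\label{eq:spec}
\sum_{i=1}^r\big(\gamma_i^{-1/2}-a\gamma_i^{1/2}\big)^2\le b^2(m-d).
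\end{equation}

\emph{Step 3: Conclusion.} The function $t\mapsto1/t-at$ is convex and decreasing. By \eqref{eq:xlow}, Jensen's inequality, Cauchy--Schwarz and \eqref{eq:spec},
\[
\frac1x-ax\le\frac1d\sum_{i=1}^d\big(\gamma_i^{-1/2}-a\gamma_i^{1/2}\big)\le b\sqrt{\frac{m-d}d}.
\]
If $m>d$, choose $\beta=d/m$ and compare with \eqref{eq:touch} to obtain $x^2\ge\kappa(d/m)$. If $m=d$, then $x^2\ge1/a>\kappa(\beta)$ for every $\beta<1$, so $x=\infty$.

\section{Proof of Lemma \ref{lem:haar}}\label{app:haar}
Put $\bo D=\bo H+z\bo I$, so that $z\bo I+\bo{UHU}^T=\bo{UDU}^T$. A standard Gaussian matrix $\bo W\in\R^{d\times m}$ factors as $(\bo{WW}^T)^{1/2}\bo U$, with $\bo U$ Haar distributed and independent of $\bo{WW}^T$. Since $\E(\bo{WW}^T)^{-1}=\bo I/(m-d-1)$,
\begin{equation}\label{eq:wishart}
\E\tr(\bo{UDU}^T)^{-1}=(m-d-1)\,\E\tr(\bo{WDW}^T)^{-1}.
\end{equation}
The empirical law of the diagonal of $\bo D$ converges to that of $h+z$. By the Marchenko--Pastur theorem in the form of \cite{sb}, the spectral law of $\bo{WDW}^T/m$ converges almost surely to a law $\nu$. Its transform $\sigma(t)=\int(\gamma+t)^{-1}\nu(d\gamma)$ satisfies
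\[
\frac1{\sigma(t)}=t+\E\frac{h+z}{1+\beta\sigma(t)(h+z)},\qquad t>0 .
\]

To pass to $t=0$, keep the $m'=\lceil(m+d)/2\rceil$ columns $\bo W'$ with the largest gains, and let $h_*$ be the smallest retained gain. Then $\bo{WDW}^T\succeq h_*\bo W'\bo W'^T$, with $h_*$ independent of $\bo W'$. The variable $h_*$ is a central order statistic of $m/B$ exponentials, so $\E h_*^{-2}$ is bounded for large $m$. The inverse Wishart moment
\[
\E\tr(\bo W'\bo W'^T)^{-2}=\frac{d(m'-1)}{(m'-d)(m'-d-1)(m'-d-3)}
\]
then shows that $d^{-1}\E\tr(\bo{WDW}^T/m)^{-2}$ is bounded. By uniform integrability, $\E\tr(\bo{WDW}^T)^{-1}\to q\triangleq\beta\sigma(0)$. At $t=0$, the equation for $\sigma$ becomes $\E[1/(1+q(h+z))]=1-\beta$. The claim follows from \eqref{eq:wishart}.

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
The linear case reduces to the case $P_1\to0$. Replace device $k$ by $\ell$ devices with the same gains, independent Gaussian updates $\bo s_{k,j}$, and inputs $f_k(\bo s_{k,j},\omega)/\sqrt\ell$. Since $\ell^{-1/2}\sum_j\bo s_{k,j}$ has the law of $\bo s_k$, this preserves $\rho$, $e_K(\omega)$, $\Delta_K(\omega)$, $\mathcal L_K(\omega)$ and the empirical law of the gains. It divides $P_1$ by $\ell$, and $\ell$ may depend on $K$. We therefore assume $P_1\to0$.

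\emph{Step 1: The limiting device.} Put $\bo u_k=\bo H_k^{1/2}\bo x_k/\sqrt{P_1}$ and $\bo w_k=(\bo s_k,\bo u_k)$, and let $\bo w_k'$ be an independent copy of $\bo w_k$. Draw $k$ uniformly. Then $\E\,\bo u_k^T\bo H_k^{-1}\bo u_k=de_K(\omega)$, so the laws of $(\bo H_k,\bo w_k,\bo w_k')$ are tight. Pass to a subsequential weak limit $(\bo H,\bo w,\bo w')$, and define $(\bo s,\bo u)=(\bo w-\bo w')/\sqrt2$.

The vector $\bo s$ is standard Gaussian and independent of $\bo H$, since this holds before the limit. Taking the normalized difference replaces each device's second moment by its covariance. Lower semicontinuity thus gives the first inequality in \eqref{eq:reduce}.

\emph{Step 2: A genie that leaves a Gaussian sum.} Fix $0<\varrho<\rho_\infty$ and $L$ with $\Pr(\|\bo w\|=L)=0$. Let $\mathcal E_L$ be the event $\{\|\bo w\|\le L,\ \|\bo w'\|\le L\}$, and put
\[
\bo C=\tfrac12\E\big[(\bo w-\bo w')(\bo w-\bo w')^T1_{\mathcal E_L}\big].
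\]
For each device, let $p_k=\Pr(\|\bo w_k\|\le L)$ and $\bo C_k=\Cov(\bo w_k\mid\|\bo w_k\|\le L)$, with $\bo C_k=\bo 0$ if $p_k=0$. Weak convergence gives $K^{-1}\sum_kp_k^2\bo C_k\to\bo C$.

Mark each device independently with probability $p_k\varrho/\rho$. Call it \emph{hidden} if it is marked and $\|\bo w_k\|\le L$. A genie tells the AP which devices are hidden and reveals $\bo w_k$ for all the others. Given this information, the centered vector $\sqrt{P_1}\sum_k\bo w_k$, denoted $(\bo S_K,\bo V_K)$, is a sum of independent terms of norm at most $2L\sqrt{P_1}\to0$.

Its conditional covariance is $P_1\sum_{k\text{ hidden}}\bo C_k$. This matrix has mean $(\varrho/K)\sum_kp_k^2\bo C_k$, and each entry has variance at most $P_1\varrho L^4$. It therefore converges in probability to $\varrho\bo C$. By Lindeberg's theorem, the conditional law of $(\bo S_K,\bo V_K)$ converges in probability to $\mathcal N(\bo 0,\varrho\bo C)$, together with its second moments.

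\emph{Step 3: The aggregation error.} Let $\phi$ be the density of $\bo z$. The minimum MSE of $\bo S$ given $\bo V+\bo z$ equals
\[
\int\bigg(\E\big[\|\bo S\|^2\phi(\bo y-\bo V)\big]-\frac{\|\E[\bo S\phi(\bo y-\bo V)]\|^2}{\E\phi(\bo y-\bo V)}\bigg)d\bo y .
\]
The integrand is nonnegative and converges pointwise under the convergence in Step 2. The genie can only reduce the error. Fatou's lemma thus bounds $d\xi_0$ from below by the minimum MSE of the Gaussian limit, which a linear estimator attains:
\[
d\xi_0\ge\min_{\bo A}\Big\{\|\bo A\|_F^2+\varrho\,\E\big[\|\bo s-\bo{Au}\|^21_{\mathcal E_L}\big]\Big\}.
\]
The minimizers are bounded, and the objective is nondecreasing in $L$ and $\varrho$. Any limit point of the minimizers as $L\uparrow\infty$ and $\varrho\uparrow\rho_\infty$ satisfies the second inequality in \eqref{eq:reduce}.

\emph{Step 4: The IT rate.} Let $\rho_\infty=\infty$. The genie's information is independent of $\bo r$, so conditioning on it cannot reduce the mutual information. Given this information, put $\bo N_K=\bo I+\Cov\bo V_K$. The Gaussian entropy bound gives
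\[
I(\bo r;\bo r+\bo V_K+\bo z)\le\tfrac12\ln\det(\bo I+\bo N_K^{-1}\Cov\bo r)+\Big[\tfrac12\ln\det\bo N_K-I(\bo V_K;\bo V_K+\bo z)\Big].
\]
The bracket is nonnegative and does not depend on $\bo r$. It tends to zero in probability, by Step 2 and weak lower semicontinuity of mutual information. Subtract the power term and maximize over $\Cov\bo r$ by water-filling. The conditional supremum never exceeds $\tr\Phi_\mu(\bar{\bo G})$, so we may average over the genie to obtain
\[
\limsup\mathcal L_K(\omega)\le\tr\Phi_\mu\big(\bar{\bo G}^{1/2}(\bo I+\varrho\bo C_u)^{-1}\bar{\bo G}^{1/2}\big),\qquad \bo C_u=\E[\bo{uu}^T1_{\mathcal E_L}].
\]
For large $L$, the range of $\bo C_u$ is $\mathcal V$. As $\varrho\to\infty$, $(\bo I+\varrho\bo C_u)^{-1}$ then tends to the orthogonal projector $\bo\Pi$ onto $\mathcal V^\perp$. The matrix $\bar{\bo G}^{1/2}\bo\Pi\bar{\bo G}^{1/2}\preceq\bar{\bo G}$ has rank $n-m$. Since $\Phi_\mu$ is nondecreasing and $\Phi_\mu(0)=0$, the last claim follows.

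\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Achievability.} Give FL a quota of $\lfloor\alpha J\rfloor$ blocks, and give IT the rest. As in \cite[Algorithm 1]{cflit}, assign a block to FL when $\bar g<\bar g_\alpha$ and to IT otherwise, until one quota is full. By the law of large numbers, the expected fraction of blocks on which the threshold is overridden tends to zero as $J\to\infty$. Scheduling the strongest IT device with the powers in \eqref{eq:C} thus gives a rate that tends to $C(\alpha)$.

The allocation depends only on the IT gains, so the FL gains on the selected blocks remain i.i.d. With $d=\lfloor\delta n\rfloor$, the scheme \eqref{eq:scheme} and Lemma \ref{lem:haar} give $\rho\Delta_K=\kappa_m\to\kappa(\delta/\alpha)$.

\emph{Converse.} Fix $n,d$ and $\beta\in(0,1)$, and write $\kappa=\kappa(\beta)$ and $\alpha=d/(n\beta)$. We first prove that
\begin{equation}\label{eq:goal}
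\limsup\rho\Delta_K\le\kappa\quad\Longrightarrow\quad\alpha\le1\ \text{ and }\ \limsup R_K\le C(\alpha).
\end{equation}
Revealing the IT inputs to the AP shows that $\Delta_K\ge\E\Delta_K(\omega)$, because the FL updates are independent across frames. Also $\E e_K(\omega)\le1$. Given all states, the IT inputs of different devices are independent. Their received sum $\bo r$ therefore satisfies $\tr(\bar{\bo G}^{-1}\Cov\bo r)\le\sum_i\E\|\bo x_i'\|^2$, with both sides conditioned on the states. The noise $\bo v+\bo z$ is conditionally independent across frames, so Fano's inequality gives
\begin{equation}\label{eq:fano}
R_K\le\mu P_2+\E\mathcal L_K(\omega)/n .
\end{equation}

Realize all the systems with one infinite sequence of FL gains and common IT gains. Almost surely, the empirical law of the FL gains converges. Fix such a realization and a subsequence with finite limits $e_0,\xi_0$ as in Lemma \ref{lem:reduce}. That lemma gives $\bo{Au}=\bo s$ almost surely, and Theorem \ref{thm:align} gives
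\[
\frac md-1\ge F\big(\sqrt{e_0\xi_0}\big),\qquad F(x)\triangleq b^{-2}\big(\max\{1/x-ax,0\}\big)^2 .
\]
The function $F$ is convex and nonincreasing, and $F(\sqrt\kappa)=1/\beta-1$ by \eqref{eq:touch}. We use its tangent at $\sqrt\kappa$ and the bound $\sqrt{e_0\xi_0}\le(\kappa e_0+\xi_0)/(2\sqrt\kappa)$. This yields
\begin{equation}\label{eq:mlow}
m\ge\alpha n-c(\kappa e_0+\xi_0-2\kappa),\qquad c=-\frac{dF'(\sqrt\kappa)}{2\sqrt\kappa}>0 .
\end{equation}

For any $\theta>0$, a sum of $\Phi_\mu$ over $n-m$ diagonal entries of $\bar{\bo G}$ is at most $\sum_{i=1}^n(\Phi_\mu(\bar G_{ii})-\theta)_++\theta(n-m)$. Combining this with Lemma \ref{lem:reduce} and \eqref{eq:mlow}, we obtain, almost surely,
\[
\limsup_{K\to\infty}\Big[\mathcal L_K(\omega)-\theta c\big(\kappa e_K(\omega)+\rho\Delta_K(\omega)-2\kappa\big)\Big]
\le\sum_{i=1}^n(\Phi_\mu(\bar G_{ii})-\theta)_++\theta n(1-\alpha).
\]
Here subsequences on which $e_K(\omega)$ or $\rho\Delta_K(\omega)$ tends to infinity may be ignored, since the bracket tends to $-\infty$ on them. The bracket is at most the integrable variable $\tr\Phi_\mu(\bar{\bo G})+2\theta c\kappa$. The reverse Fatou lemma and the premise of \eqref{eq:goal} therefore give
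\[
0\le\limsup\frac{\E\mathcal L_K(\omega)}n\le\E(\Phi_\mu(\bar g)-\theta)_++\theta(1-\alpha).
\]
Letting $\theta\to\infty$ shows that $\alpha\le1$, and that the limit is zero if $\alpha=1$. If $\alpha<1$, let $\theta\downarrow\Phi_\mu(\bar g_\alpha)$. The right side then tends to $\E[\Phi_\mu(\bar g)1_{\{\bar g\ge\bar g_\alpha\}}]$. Substituting in \eqref{eq:fano} and minimizing over $\mu$ proves \eqref{eq:goal}.

Now let $(\xi,R)$ be achievable. For any $\beta$ with $\kappa(\beta)>\xi$, apply \eqref{eq:goal} and let $\epsilon\downarrow0$ in Definition 1. We get $\beta\ge\delta$ and $R\le C(\delta/\beta)$. The first conclusion, valid for all such $\beta$, implies $\xi\ge\kappa(\delta)$. Letting $\beta\downarrow\kappa^{-1}(\xi)$ gives \eqref{eq:region} with $\alpha=\delta/\kappa^{-1}(\xi)$.

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}
For $\Delta\in(0,1]$, let $S(\Delta)=(1-\Delta)\kappa(\beta(1-\Delta))/\Delta$. Then \eqref{eq:fixed} reads $S(\Delta^*)=\rho$. The function $t\kappa(t)=t^2/(t/\kappa(t))$ is increasing, and it is convex because its denominator is positive and concave. Hence $S$ is a product of two nonnegative, convex, strictly decreasing functions of $\Delta$. It is strictly convex and decreases from $\infty$ to $0$, so $\Delta^*$ is unique.

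Define $\Lambda(\lambda)=\min_\Delta\{\Delta+\lambda S(\Delta)\}$ and $\lambda^*=-1/S'(\Delta^*)$. The unique minimizer at $\lambda^*$ is $\Delta^*$. Thus $\Lambda(\lambda^*)=\Delta^*+\lambda^*\rho$ and $\Lambda'(\lambda^*)=\rho$.

\emph{A finite-dimensional bound.} Let $\bo s$ be standard Gaussian and independent of $\bo H$. For any $\bo A\in\R^{d\times n}$, any random $\bo u$ and any $\lambda>0$, we claim that
\begin{equation}\label{eq:lagr}
\|\bo A\|_F^2+\E\|\bo s-\bo{Au}\|^2+\lambda\E\,\bo u^T\bo H^{-1}\bo u\ \ge\ \|\bo A\|_F^2+\lambda\tr\bo\Gamma\ \ge\ d\Lambda(\lambda),
\end{equation}
where $\bo\Gamma=\E(\lambda\bo I+\bo{AHA}^T)^{-1}$. The first inequality follows by minimizing over $\bo u$. Equality holds for
\begin{equation}\label{eq:ridge}
\bo u=\bo{HA}^T(\lambda\bo I+\bo{AHA}^T)^{-1}\bo s .
\end{equation}

For the second inequality, put $\Delta=\lambda\tr\bo\Gamma/d\in(0,1]$ and $t=\beta(1-\Delta)$. Apply Lemma \ref{lem:loo}(2) with $\bo M=\bo A$ and $c=0$, noting that $\varphi(q)\le\min\{1,q\}\le\sqrt q$. The average of $\E\varphi(q_i)$ is $t$, and $\varphi^2/\psi=\varphi/\kappa(\varphi)$ is concave in $\varphi$. Hence $\|\bo\Gamma^{-1/2}\bo F\|_F^2\le nt/\kappa(t)$. Since $\bo{FA}^T=\bo I-\lambda\bo\Gamma$ and $\gamma^{-1/2}-\lambda\gamma^{1/2}$ is convex in $\gamma$,
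\[
nt\sqrt{\lambda/\Delta}\le\tr(\bo\Gamma^{-1/2}-\lambda\bo\Gamma^{1/2})=\tr(\bo\Gamma^{-1/2}\bo{FA}^T)\le\|\bo A\|_F\sqrt{nt/\kappa(t)} .
\]
Thus $\|\bo A\|_F^2\ge d\lambda S(\Delta)$, which is also trivially true if $t=0$. This proves \eqref{eq:lagr}.

\emph{Converse.} Here $P_1=\rho/K\to0$, so Lemma \ref{lem:reduce} applies to arbitrary encoders. Use \eqref{eq:lagr} with the matrix $\bo A/\sqrt\rho$ and the vector $\sqrt\rho\,\bo u$ from that lemma. Almost surely,
\[
\liminf_{K\to\infty}\big[\Delta_K(\omega)+\lambda^*\rho\,e_K(\omega)\big]\ge\Delta^*+\lambda^*\rho .
\]
Fatou's lemma and $\E e_K(\omega)\le1$ give $\liminf\Delta_K\ge\Delta^*$.

\emph{Achievability.} Take $\bo A=\sqrt{\lambda^*\rho}\,\bo U$ with $\bo U$ Haar distributed. Device $k$ produces the received signal $\bo u_k/\sqrt K$, where $\bo u_k$ is given by \eqref{eq:ridge} at $\lambda^*$. The AP outputs $\sqrt K\bo{Ay}$. The normalized MSE $\Delta^{(n)}$ and the total SNR $\rho^{(n)}$ actually used do not depend on $K$, and
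\begin{equation}\label{eq:ach}
\Delta^{(n)}+\lambda^*\rho^{(n)}=d^{-1}\E\tr(\bo I+\rho\bo{UHU}^T)^{-1}+\lambda^*\rho .
\end{equation}

By Lemma \ref{lem:haar} with $z=1/\rho$, the trace term tends to $\Delta_0=qz(1-\beta)/\beta$. Put $q'=q/(1+qz)$. The equation for $q$ gives $\eta(q')=(1-\beta)(1+qz)$. Hence $\varphi(q')=\beta(1-\Delta_0)$ and $\psi(q')=\beta\rho\Delta_0$. These identities say that $S(\Delta_0)=\rho$, so $\Delta_0=\Delta^*$.

By \eqref{eq:lagr} and \eqref{eq:ach}, every limit point $(\Delta',\rho')$ of $(\Delta^{(n)},\rho^{(n)})$ satisfies $\Delta'+\lambda\rho'\ge\Lambda(\lambda)$ for all $\lambda>0$, with equality at $\lambda^*$. Therefore $\rho'=\Lambda'(\lambda^*)=\rho$ and $\Delta'=\Delta^*$. Finally, scale the inputs by $\sqrt{\rho/\rho^{(n)}}\to1$ and the combiner by the reciprocal. This meets \eqref{eq:energy} exactly and leaves the limiting MSE unchanged.

\end{document}
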